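# Convergence of Rewards and No-Regret in General-Sum Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

No-regret learners whose strategies converge have found a Nash equilibrium, which is intractable in general-sum games. Bowling (2005) lists a weaker form of convergence, in which only the expected reward of each round has to settle. We ask whether this form is equally hard, and show that it is not. We introduce LEVEL, a polynomial-time algorithm for known games with a fixed number of players. With $m$ actions, its external and internal regret are $O(\sqrt{T\log m})$ against any opponents. In self-play its expected rewards converge in every game, with a bound on their fluctuations that does not depend on the game. With two players, each player's expected reward varies by at most 10 in total over the entire infinite history. When the other players' rewards are unknown, rewards can still be made to settle to any fixed tolerance in $\mathrm{polylog}(m)$ rounds, whereas strategies need $m^{2-o(1)}$ rounds. Finally, replacing 10 by zero is PPAD-hard, and replacing it by $1/100$ would solve all planar Brouwer problems that have a unique solution.

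## 1 Introduction

Learners in a repeated game are commonly judged by two criteria: they should have no regret, and their play should settle. Bowling (2005) combined the two in the algorithm GIGA-WoLF. He also distinguished four things that might converge: average reward, the empirical distribution of actions, expected reward, and strategies.

Three of the four are now well understood in general-sum games. The first two are time averages, and no-regret methods steer them efficiently toward correlated equilibria. The fourth forces a Nash equilibrium and inherits its intractability. The third seems to have been studied only as a consequence of the fourth.

Yet it is the third that Bowling's arguments for convergence need. A learner that estimates the value of a state needs stable rewards. So does a learner that wants to avoid long stretches of poor payoff. His criterion of negative non-convergence regret is stated in terms of expected reward, and he notes in a footnote that Hart and Mas-Colell's algorithm need not make it converge. This leads to our question. *Can efficient no-regret learners make their expected rewards converge in every game, although they cannot efficiently make their strategies converge?*

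The answer is yes for any fixed number of players. Section 2 makes the question precise and reviews earlier work. Section 3 introduces LEVEL and Section 4 analyzes it. Section 5 treats players who do not know each other's rewards, and Section 6 gives limits on further improvement.

## 2 Repeated Play in Games

A game $G$ has $n$ players, action sets $\mathcal A_i$ of sizes between 2 and $m$, and rational rewards in $[0,1]$. Its reward tables take $|G|$ bits. A profile $x=(x^1,\dots,x^n)$ of independent mixed strategies has expected reward vector $u(x)\in[0,1]^n$. In round $t$ the players use a profile $x_t$, and player $i$ observes the vector $r^i_t=u_i(\cdot,x_t^{-i})$. Except in Section 5, all players know $G$.

Throughout, $n$ is fixed, and the degrees of polynomial bounds may depend on it.[^1] An algorithm is *efficient* if the first $T$ profiles of its self-play can be computed in time polynomial in $|G|$ and $T$. Probabilities may be algebraic numbers.

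Table 1: Shapley's game.

$$R_1=\begin{pmatrix}0&0&1\\1&0&0\\0&1&0\end{pmatrix}\qquad R_2=\begin{pmatrix}0&1&0\\0&0&1\\1&0&0\end{pmatrix}$$

Table 1 shows how rewards can settle while strategies do not. Let player one cycle through its three actions, while player two mixes evenly over the two actions that player one is not using. Each player expects exactly $1/2$ in every round. Any static strategy would average $1/3$, which is also the Nash reward.

### 2.1 Evaluation Criteria

A *deviation* $d=(i,f)$ consists of a player and a map $f:\mathcal A_i\to\mathcal A_i$ that is constant or changes only one action. There are $D\le nm^2$ deviations. Writing $f(x^i)$ for the image distribution, the gain from $d$ is

$$\rho_d(x)=u_i(f(x^i),x^{-i})-u_i(x)\in[-1,1].$$

A player's *regret* is the maximum of $\sum_{t\le T}\rho_d(x_t)$ over its deviations. The constant maps give external regret, which is the notion Bowling uses. The others give internal regret.

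Convergence needs a quantitative form. Otherwise the players could search for a Nash equilibrium in the background and adopt it after exponentially many rounds. We say that a sequence $(v_t)$ makes $J$ *jumps of size* $\epsilon$ if there are times

$$s_1<t_1\le s_2<t_2\le\dots\le s_J<t_J\qquad\text{with}\qquad\|v_{t_l}-v_{s_l}\|>\epsilon\ \text{ for all } l.$$

We use the maximum norm for rewards and the $\ell_1$ norm for strategies. A finite bound on $J$ for every $\epsilon$ implies convergence. We ask for a bound that is *independent of the game*.

This is too much to ask of strategies. Suppose an efficient two-player algorithm with regret $\mathrm{poly}(|G|)\sqrt T$ had such a bound $J$. Let $T_0$ be a polynomial time after which average regret is at most $\epsilon$, and put $T_j=T_0\lceil1/\epsilon\rceil^j$. One of the first $J+1$ intervals $[T_j,T_{j+1}]$ contains no jump. All but an $\epsilon$ fraction of the first $T_{j+1}$ profiles then lie within $\epsilon$ of the last one, which is therefore an $O(\epsilon)$-Nash equilibrium. For small constant $\epsilon$, finding one in polynomial time contradicts the exponential time hypothesis for PPAD (Rubinstein, 2016).

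### 2.2 Related Algorithms

Hart and Mas-Colell (2000) showed that empirical play can be made to approach the set of correlated equilibria in every game. Regret in self-play has since been reduced to polylogarithmic (Daskalakis et al., 2021) and constant (Soleymani & Piliouras, 2026). These guarantees concern time averages.

Daskalakis and Panageas (2019) and Cai et al. (2022) obtained convergence of the current strategies, and so of rewards, in zero-sum and monotone games. In arbitrary games, convergence to Nash equilibrium is obtained by random search (Germano & Lugosi, 2007) or by computing an equilibrium beforehand, as in AWESOME (Conitzer & Sandholm, 2007).

Anagnostides et al. (2022) come closest to our aim. They proved that optimistic mirror descent, in any two-player game, either visits an approximate Nash equilibrium or gives both players negative regret. Neither alternative says that rewards settle. Work on sparse equilibria (e.g., Foster et al., 2023) restricts the number of profiles that are averaged, whereas we restrict their rewards. We know of no earlier game-independent guarantee on the convergence of expected rewards for efficient no-regret play in general-sum games.

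## 3 LEVEL

Let $W$ be the set of strictly positive probability vectors on the deviations. For $w\in W$ define

$$C(w)=\{u(x): w\cdot\rho(x)\le0\}.$$

These are the reward vectors that can be attained without a positive $w$-weighted gain from deviating. We say that $w$ *refutes* a point $v\in\mathbb R^n$ if $v\notin C(w)$.

LEVEL keeps the set $K_t$ of points that have not yet been refuted, starting from $K_0=[0,1]^n$. Round $t$ has four steps.

1. Let $p_t(d)\propto\exp\big(\sqrt{2\ln D/t}\,\sum_{s<t}\rho_d(x_s)\big)$. Round it to a rational $w_t\in W$ with $O(\log(Dt))$ bits per entry and $\|w_t-p_t\|_1\le t^{-2}$.
2. Set $K_t=K_{t-1}\cap C(w_t)$.
3. Choose a target $v_t\in K_t$.
4. Play a profile $x_t$ with $u(x_t)=v_t$ and $w_t\cdot\rho(x_t)\le0$.

Steps (1) and (4) control regret whichever target is chosen. Step (3) is therefore free to move the target as little as possible within a shrinking set. Section 4 gives two rules for doing so.

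All choices are deterministic, so every player computes the same sequence and plays its own part. As in AWESOME, there is a fallback against other opponents. For $w\in W$, consider the Markov chain on $\mathcal A_i$ that applies $f$ with probability proportional to $w_{(i,f)}$. The constant maps make all of its transition probabilities positive. It therefore has a unique stationary distribution $\pi^i(w)$, which is a continuous rational function of $w$. Stationarity gives

$$\sum_f w_{(i,f)}\,\rho_{(i,f)}(\pi^i(w),x^{-i})=0\qquad\text{for every }x^{-i}.\tag{1}$$

If player $i$ ever observes an $r^i_t$ other than the one it computed, it restarts step (1) on its own deviations only, and plays $\pi^i(w_t)$ from then on.

Identity (1) is the standard route to low internal regret (Stoltz & Lugosi, 2005; Blum & Mansour, 2007) and to computing correlated equilibria (Papadimitriou & Roughgarden, 2008). Those methods answer the weights $w$ with the profile $\pi(w)$. In self-play, LEVEL instead chooses among all the profiles that would serve.

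## 4 Theoretical Analysis

We first record three properties of $C(w)$. The third is a support reduction of the kind used by Lipton et al. (2003) for low-rank games. Here it needs no assumption on rank.

**Lemma 1**

*(a) $C(w)$ is compact. It contains $u(\pi(w))$ and the reward vector of every Nash equilibrium.*

*(b) The vectors $w\in W$ that refute a given $v$ form a convex set.*

*(c) Every $v\in C(w)$ equals $u(x)$ for some $x$ with $w\cdot\rho(x)\le0$ in which each player uses at most $n+1$ actions.*

**Proof.** (a) $C(w)$ is a continuous image of a compact set. Equation (1) gives $w\cdot\rho(\pi(w))=0$, and $\rho\le0$ at a Nash equilibrium.

(b) The vector $w$ refutes $v$ exactly when $w\cdot\rho(x)>0$ for all $x$ with $u(x)=v$. Each of these conditions is linear in $w$.

(c) Take any $x$ witnessing $v\in C(w)$, and fix $x^{-1}$. The strategies $x^1$ with $u(x^1,x^{-1})=v$ form a nonempty polytope, defined by nonnegativity and $n+1$ linear equations. The function $w\cdot\rho$ is linear in $x^1$, so it is minimized at a vertex. A vertex has at most $n+1$ nonzero coordinates. Move $x^1$ there, and repeat for each remaining player. □

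Our first rule for step (3) is the *cube rule*. Fix an order on the $2^n$ closed half-size subcubes of a cube. In round $t$, start from $Q_t^0=[0,1]^n$, and let $Q_t^{j+1}$ be the first subcube of $Q_t^j$ that meets $K_t$. The target $v_t$ is the least point of $K_t\cap Q_t^t$. Here and below, "least" is lexicographic.

**Theorem 1** *LEVEL with the cube rule is efficient and has regret at most $8\sqrt{T\ln D}+5$ against any opponents. In self-play in any game, $u(x_t)$ converges. For every $\epsilon\in(0,1)$ it makes at most $2(2/\epsilon)^n$ jumps of size $\epsilon$.*

**Proof.** By Lemma 1(a), $K_t$ is compact and nonempty, so every step is defined. We treat regret, running time and convergence in turn.

*Regret.* For $D$ experts with losses in $[0,1]$, exponential weights with rate $\sqrt{8\ln D/t}$ has regret at most $\sqrt{2T\ln D}+\sqrt{(\ln D)/8}$ (Cesa-Bianchi & Lugosi, 2006, Theorem 2.3). Applying this to the losses $(1-\rho_d(x_t))/2$ gives

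$$\max_d\sum_{t\le T}\rho_d(x_t)\le\sum_{t\le T}p_t\cdot\rho(x_t)+4\sqrt{T\ln D}\le 2+4\sqrt{T\ln D},$$

since $p_t\cdot\rho(x_t)\le w_t\cdot\rho(x_t)+t^{-2}\le t^{-2}$. A player's regret depends only on its own strategies and observed reward vectors. So this bound holds up to the round before the first discrepancy. That round adds at most 1, and by (1) the same bound holds for the fallback.

*Running time.* For formulas over the reals with a fixed number of variables and bounded degree, quantifier elimination takes polynomial time. So does finding an algebraic solution or deciding that there is none (Collins, 1975; Basu et al., 2006).

By Lemma 1(c), $C(w_s)$ is a union of at most $m^{n(n+1)}$ sets, one for each choice of supports. Each is defined by such a formula, with $n(n+1)$ quantified variables. Hence $K_t$ has a quantifier-free description that can be computed in time polynomial in $|G|$ and $t$.

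We can therefore test whether $K_t$ meets a rational box and find its least point there. By trying each choice of supports, we can also find the profile in step (4). The formulas involve only $G$, the box and the rounded vectors $w_s$, so algebraic degrees do not accumulate between rounds. The cube rule uses at most $2^nt$ boxes, with $O(t)$-bit corners.

*Convergence.* Let $j=\lceil\log_2(1/\epsilon)\rceil$. In depth-first order, $Q_t^j$ is the first cube of side $2^{-j}$ that meets $K_t$. The sets $K_t$ shrink, so this cube only moves forward in the order and changes fewer than $2^{nj}$ times. For $t\ge j$ we have $u(x_t)=v_t\in Q_t^j$. Every jump that starts at time $j$ or later therefore contains a change of cube. The number of jumps is at most $j+2^{nj}\le2(2/\epsilon)^n$. □

In particular, the empirical play approaches the set of correlated equilibria while the expected rewards converge. Self-play also meets Bowling's condition of negative non-convergence regret in every game, through its convergence alternative.

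The bound in Theorem 1 still allows the target to travel an infinite distance. For two players we can do better by identifying a half of the current region that will never be completely refuted. The tool is bisection by winding number, which is classical for planar fixed points (e.g., Hirsch et al., 1989). No map of the plane is given here, so we must build one from the refutations.

Let $n=2$, and let $Z=\bigcap_{w\in W}C(w)$ be the set of points that nothing refutes. Note that $Z\subseteq K_t$ for all $t$. All rectangles below are closed and axis-parallel.

**Lemma 2** *Each rectangle $Q$ with $\partial Q\cap Z=\emptyset$ can be given an integer index with the following properties.*

*(a) The square $[-\frac18,\frac98]^2$ has index 1.*

*(b) If $Q$ is cut in two by a segment that avoids $Z$, the indices of the parts sum to the index of $Q$.*

*(c) If the index of $Q$ is nonzero, then $Q$ meets $Z$.*

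*(d) If $Q$ has rational corners and $\partial Q\cap K_t=\emptyset$, its index can be computed in time polynomial in $|G|$, $t$ and the bit size of $Q$.*

**Proof.** The open sets $\mathbb R^2\setminus C(w)$ cover $\mathbb R^2\setminus Z$. Average the vectors $w$ using a locally finite partition of unity subordinate to this cover. By Lemma 1(b), this gives a continuous map $\omega:\mathbb R^2\setminus Z\to W$ such that $\omega(v)$ refutes $v$. By Lemma 1(a),

$$v-u(\pi(w))\ne0\qquad\text{whenever $w$ refutes $v$.}\tag{2}$$

So $\Psi(v)=v-u(\pi(\omega(v)))$ is continuous and nonzero outside $Z$. Define the index of $Q$ to be the winding number of $\Psi$ about the origin as $v$ travels counterclockwise around $\partial Q$.

For (a), move $u(\pi(\omega(v)))$ linearly to $(\frac12,\frac12)$. It stays in $[0,1]^2$ and so never meets the boundary point $v$. The index is thus the winding number of $v-(\frac12,\frac12)$, which is 1. For (b), the two traversals of the cut cancel. For (c), if $Q$ avoids $Z$ then $\Psi$ is nonzero on all of $Q$, and the winding number is zero.

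For (d), we replace $\omega$ by the refutations already found. On each side of $Q$, the points refuted by $w_s$ form a relatively open set. It consists of polynomially many intervals, whose algebraic endpoints we can compute as in Theorem 1. These sets, for $s\le t$, cover the side. By isolating their endpoints, we cut $\partial Q$ at polynomially many rational points into closed segments, each refuted throughout by a single $w_s$.

Now trace a closed path $(v(\theta),w(\theta))$. Along each segment, move $v$ and hold $w$ at that segment's refuter. At each cut point, hold $v$ and move $w$ linearly to the next refuter. By Lemma 1(b), $w(\theta)$ refutes $v(\theta)$, and so does every convex combination of $w(\theta)$ and $\omega(v(\theta))$. By (2), the curve $v(\theta)-u(\pi(w(\theta)))$ is then homotopic to $\Psi(v(\theta))$ without crossing the origin. Its winding number is the index.

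By Cramer's rule, each piece of this curve is a pair of rational functions of $\theta$, of polynomial degree and bit size. Univariate root isolation gives the sequence of signs of the two coordinates, and this sequence determines the winding number. □

The *bisection rule* keeps a rectangle $Q$, initially $[-\frac18,\frac98]^2$. Let $S$ be the segment that halves $Q$, vertical if $Q$ is a square and horizontal otherwise. In round $t$:

- If $K_t$ meets $S$, let $v_t$ be the least point of $K_t\cap S$.
- Otherwise, replace $Q$ by a half with nonzero index, and let $v_t$ be the least point of $K_t\cap Q$.

**Theorem 2** *For two players, LEVEL with the bisection rule is efficient and has regret at most $8\sqrt{T\ln D}+5$ against any opponent. In self-play in any game, each player $i$ has*

$$\sum_{t=1}^{\infty}|u_i(x_{t+1})-u_i(x_t)|\le10 .$$

**Proof.** We maintain that $\partial Q$ avoids $K_t$ and that $Q$ has nonzero index. This holds initially by Lemma 2(a). If $S$ avoids $K_t$, then so do the boundaries of both halves. One half has nonzero index by (b), we can find it by (d), and it meets $K_t$ by (c). The rule is therefore well defined. There is at most one bisection per round, so the corners have $O(t)$ bits. Regret and running time now follow as in Theorem 1.

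Charge the move from $v_{t-1}$ to $v_t$ to the rectangle held at the start of round $t$. The moves charged to $Q$ consist of at most one move from a point of $Q$ onto $S$, then moves along $S$, and then at most one move to a point of $Q$. If $S$ is never visited, there is just one move within $Q$. The moves along $S$ all go in one direction, because $K_t$ shrinks. So the coordinate parallel to $S$ varies by at most three times the length of $S$. The other coordinate varies by at most the width of $Q$ across $S$.

A square of side $L$ is thus charged at most $(L,3L)$ in the two coordinates. The rectangle that follows it is charged at most $(3L/2,L)$. The next square has side $L/2$. Each coordinate varies in total by at most $4\cdot\frac54\sum_{j\ge0}2^{-j}=10$. □

## 5 Unknown Games

Now suppose that each player knows only its own reward table and sees only the actions played. This is the uncoupled model of Hart and Mansour (2010). Each player can broadcast one bit in a round by its choice of action.

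In this model strategies settle slowly, without any complexity assumption. Suppose that from round $T_0$ on, two players' strategies stay within $\epsilon$ of a fixed profile and their average external regret is at most $\epsilon$. Then $x_{T_0}$ is an $O(\epsilon)$-Nash equilibrium, reached with $O(T_0\log m)$ bits of communication. For small constant $\epsilon$, the randomized communication complexity of this task is $m^{2-o(1)}$ (Göös & Rubinstein, 2018). Hence $T_0\ge m^{2-o(1)}$ in the worst case. Rewards can settle exponentially sooner.

**Theorem 3** *For $\epsilon,\zeta\in(0,1)$ there are an uncoupled algorithm and a time $T_0=\mathrm{poly}(1/\epsilon,\log m,\log(1/\zeta))$ with the following property. In self-play in any game, with probability at least $1-\zeta$, there is a vector $b$ such that for all $T\ge T_0$ we have $\|u(x_T)-b\|_\infty\le\epsilon$ and every player's external regret is at most $\epsilon T$.*

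**Proof.** Each player makes its strategy depend on a public forecast of the reward vector. The players search for a forecast that fulfills itself, and keep regret low separately near each forecast. They then replay the profiles that belong to the most common forecast. The use of tent functions and a fixed point follows Kakade and Foster (2008), who forecast the whole joint play. The weight update follows the time-selection method of Blum and Mansour (2007). The search is short because a forecast has only $n$ coordinates.

*Parameters.* Let $k=\lceil8/\epsilon\rceil$ and $\eta=1/k$. Let $\mathcal B=\{0,\frac1k,\dots,1\}^n$ and $N=|\mathcal B|$. The functions

$$\phi_b(v)=\prod_{j=1}^n\max(0,1-k|v_j-b_j|),\qquad b\in\mathcal B,$$

sum to one on $[0,1]^n$. Put

$$S=\lceil Nk^2\ln(m(N+1))\rceil,\qquad \Lambda=2Sn^2k(N+1),\qquad M=k(\Lambda+1),$$

and $H=\lceil k^2\ln(2nmS(M+1)^n/\zeta)\rceil$.

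*The algorithm.* Player $i$ keeps weights $q^i(b,a)$, initially $1/|\mathcal A_i|$. Its strategy for a forecast $v$ is

$$\xi^i(v)(a)\ \propto\ \frac1{S|\mathcal A_i|}+\sum_b\phi_b(v)\,q^i(b,a).\tag{3}$$

There are $S$ stages. In stage $s$ the players go through the forecasts $v\in\{0,\frac1M,\dots,1\}^n$ in a fixed order, playing each $\xi(v)$ for $H$ rounds. Player $i$ averages its reward vectors against the observed actions to obtain $\hat r^i$. It then broadcasts whether $|\hat r^i\cdot\xi^i(v)-v_i|\le2\eta$.

The stage ends at the first forecast $v^{(s)}$ that everyone accepts. Each player stores its part of $\xi_s=\xi(v^{(s)})$ and updates

$$q^i(b,a)\leftarrow q^i(b,a)\big(1+\eta\,\phi_b(v^{(s)})\,\hat\rho^{\,i}_s(a)\big),\qquad \hat\rho^{\,i}_s(a)=\hat r^i(a)-\hat r^i\cdot\xi^i_s.$$

After the last stage, the players select the first $b$ that maximizes $\Phi_b=\sum_s\phi_b(v^{(s)})$. They repeat forever a cycle in which $\xi_s$ is played $M^n\phi_b(v^{(s)})$ times. These counts are integers.

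*Every stage ends.* By Hoeffding's inequality and a union bound, with probability at least $1-\zeta$ every entry of every $\hat r^i$ is within $\eta$ of its mean. Assume this event.

We have $\xi_s^i\cdot\hat\rho_s^{\,i}=0$. By (3), an update therefore changes $\sum_{b,a}q^i(b,a)$ by

$$-\frac{\eta}{S|\mathcal A_i|}\sum_a\hat\rho^{\,i}_s(a)\le\frac1S.$$

So the total weight never exceeds $N+1$.

The right side of (3) is then $nk(N+1)$-Lipschitz in $v$, from the maximum norm to $\ell_1$, and its entries sum to at least $1/S$. Normalizing multiplies the Lipschitz constant by at most $2S$. Hence $v\mapsto u(\xi(v))$ is a $\Lambda$-Lipschitz map of $[0,1]^n$ to itself. It has a fixed point by Brouwer's theorem. At the nearest grid point, $\|u(\xi(v))-v\|_\infty\le(\Lambda+1)/M=\eta$, so everyone would accept that forecast.

*Rewards.* Acceptance implies $\|u(\xi_s)-v^{(s)}\|_\infty\le3\eta$. A profile is replayed only if $\|v^{(s)}-b\|_\infty<\eta$. All replayed reward vectors are therefore within $4\eta\le\epsilon$ of $b$.

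*Regret.* The selected $b$ has $\Phi_b\ge S/N\ge\eta^{-2}\ln(m(N+1))$. Each weight starts at $1/m$ or more and ends at $N+1$ or less. Using $\ln(1+z)\ge z-z^2$ for $|z|\le\frac12$, we get

$$\eta\sum_s\phi_b(v^{(s)})\hat\rho_s^{\,i}(a)-\eta^2\Phi_b\le\ln(m(N+1))\le\eta^2\Phi_b.$$

So over a cycle the estimated gain from any fixed action averages at most $2\eta$. The true gain averages at most $4\eta\le\epsilon/2$. The stages and one incomplete cycle take at most $T_1=S(M+1)^n(H+1)+SM^n$ rounds. It suffices to take $T_0=2T_1/\epsilon$. □

## 6 Hardness Analysis

Theorem 2 bounds how far the rewards travel, but not when they travel. Theorem 3 bounds the time, but tolerates a fixed average regret. We now show that an algorithm with both advantages would solve hard fixed-point problems.

In 2D-Brouwer, a Boolean circuit colors an exponentially fine square grid with three colors, subject to a boundary condition. The task is to find a cell whose corners have all three colors. This is PPAD-complete (Chen & Deng, 2009).

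A *linear circuit* uses rational constants, addition, multiplication by constants, and max. Mehta (2014, Lemma 12 and Theorem 14) converts a 2D-Brouwer instance in polynomial time into a linear circuit $F:[0,1]^2\to[0,1]^2$ whose fixed points all lie in three-colored cells.

We need her encoding of circuits by linear programs in the following form, which has rank two where hers has rank three. Hardness at rank two was announced by Chen and Paparas (see Adsul et al., 2021), and we claim no novelty for it.

**Lemma 3** *From a linear circuit $F:[0,1]^2\to[0,1]^2$ one can compute in polynomial time a two-player game $(A,B)$ with $A+B=ab^\top+cd^\top$, such that the entries of $A,B,b,c,d$ lie in $[-1,1]$ and $a$ is a standard basis vector. Every Nash equilibrium $(x,y)$ yields in polynomial time a fixed point $\lambda$ of $F$, with $\lambda_1=4\,a\cdot x$.*

**Proof.** Clamp the outputs to $[0,1]$ and write the circuit as

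$$g_j=\max\big(0,(Ng+e+\lambda_1p+\lambda_2q)_j\big),\qquad j=1,\dots,h,$$

where $N$ is strictly lower triangular and the output is $(g_{h-1},g_h)$. Let $g^\lambda$ be the solution for input $\lambda\in[0,4]^2$. Define, in decreasing order of $j$,

$$\kappa_j=1+2\sum_{l>j}|N_{lj}|\kappa_l,\qquad \theta_j=\kappa_j+\sum_{l>j}N_{lj}z^\lambda_l,\qquad z_j^\lambda=\begin{cases}\theta_j&\text{if }g_j^\lambda>0,\\0&\text{otherwise.}\end{cases}$$

By induction, $1\le\theta_j\le2\kappa_j$. Consider

$$L_\lambda(g,z)=\kappa\cdot g-z\cdot(g-Ng-e-\lambda_1p-\lambda_2q)$$

on the simplices $\{g\ge0:\sum_j g_j/H_j\le1\}$ and $\{z\ge0:\sum_jz_j\le1+2\sum_j\kappa_j\}$. Take $H_{h-1}=H_h=4$. Take the other $H_j$ large enough, with polynomially many bits, that the first simplex contains every $g^\lambda$.

The coefficient of $g_j$ in $L_\lambda(\cdot,z^\lambda)$ is $\theta_j-z_j^\lambda$. This is zero if $g_j^\lambda>0$ and positive otherwise. The coefficient of $z_j$ in $L_\lambda(g^\lambda,\cdot)$ is nonpositive, and is zero if $z_j^\lambda>0$. So $(g^\lambda,z^\lambda)$ is a saddle point, with $g$ minimizing.

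If $(g,z)$ is any saddle point, then so is $(g,z^\lambda)$. It follows that $g_j=0$ whenever $g_j^\lambda=0$. When $g_j^\lambda>0$, the coordinate $z_j^\lambda$ can be moved in both directions, so $g_j=(Ng+e+\lambda_1p+\lambda_2q)_j$. These triangular equations force $g=g^\lambda$.

Let player one choose $g$ and receive $-L_0(g,z)$. Let player two choose $z$ and receive $L_{(g_{h-1},g_h)}(g,z)$. In barycentric coordinates this is a matrix game, and its payoffs sum to $g_{h-1}(p\cdot z)+g_h(q\cdot z)$. A Nash equilibrium is a saddle point of $L_\lambda$ for $\lambda=(g_{h-1},g_h)$. Hence $g=g^\lambda$, so $\lambda\in[0,1]^2$ and $F(\lambda)=\lambda$. Finally, $g_{h-1}=4x_{h-1}$, and rescaling gives the bounds on the entries. □

**Theorem 4** *Consider an efficient algorithm whose self-play, in every two-player game, has external regret $o(T)$ and expected rewards that converge to a limit $v$.*

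*(a) If the rewards are within $2^{-k}$ of $v$ from round $\mathrm{poly}(|G|,k)$ on, for every $k$, then every PPAD problem can be solved in polynomial time. This applies in particular if the rewards are constant.*

*(b) If the rewards are within $1/100$ of $v$ from round $\mathrm{poly}(|G|)$ on, then 2D-Brouwer can be solved in polynomial time on instances with one three-colored cell. This applies in particular if each player's total variation is at most $1/100$.*

**Proof.** We add terms to the game of Lemma 3 that leave regret unchanged but make the rewards reveal $a\cdot x$ and $d\cdot y$. Once these two numbers are known, finding an equilibrium is a linear program, as in Kannan and Theobald (2010). For a small $\delta$ chosen below, let

$$u_1=\tfrac12+\tfrac14(d\cdot y+\delta\,x^\top Ay),\qquad u_2=\tfrac12+\tfrac14(a\cdot x+\delta\,x^\top By).$$

Let $(x_t,y_t)$ be the self-play in this game. It also has no external regret in $(A,B)$.

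Let $\alpha$ and $\beta$ be within $\delta$ of $4v_2-2$ and $4v_1-2$, respectively. Then $|a\cdot x_t-\alpha|$ and $|d\cdot y_t-\beta|$ are at most $2\delta+o(1)$, and so

$$x_t^\top(A+B)y_t\le\alpha\,b\cdot y_t+\beta\,c\cdot x_t+4\delta+o(1).$$

Average over $t$ and add the two no-regret inequalities. Any limit point $(\bar x,\bar y)$ of the average strategies then satisfies the linear system

$$\begin{gathered}|a\cdot x-\alpha|\le2\delta,\qquad|d\cdot y-\beta|\le2\delta,\\ \max_j(Ay)_j+\max_j(B^\top x)_j\le\alpha\,b\cdot y+\beta\,c\cdot x+4\delta.\end{gathered}\tag{4}$$

Conversely, at any solution of (4), the two players' gains from best responding in $(A,B)$ sum to at most $8\delta$.

We round a solution $(x,y)$ to an exact equilibrium by a standard argument. For each action, either its probability or its shortfall from the best-response payoff is at most $\sqrt{8\delta}$. Mark the smaller of the two quantities. Consider the polytope of tuples $(x',y',\gamma_1,\gamma_2,\tau)$ in which

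- $x'$ and $y'$ are strategies, $\gamma_1,\gamma_2\in[-1,1]$, and $\tau\in[0,1]$;
- the shortfalls $\gamma_1-(Ay')_j$ and $\gamma_2-(B^\top x')_j$ are nonnegative;
- every marked quantity is at most $\tau$.

Its face $\tau=0$ consists of Nash equilibria. Each vertex has $\tau=0$ or $\tau\ge2^{-\ell}$, for an $\ell$ that is polynomial in the size of $(A,B)$ and independent of the marking. Choose $\delta$ so that $\sqrt{8\delta}=2^{-\ell}/100$. Our solution gives a point of the polytope with $\tau=\sqrt{8\delta}$. Written as a convex combination of vertices, it puts weight at most $1/100$ on those with $\tau>0$. So the face $\tau=0$ is nonempty, and it contains an equilibrium with $\|x'-x\|_\infty\le1/100$.

For (a), we obtain rational $\alpha$ and $\beta$ by simulating polynomially many rounds. We solve (4), and then find a point of the face $\tau=0$ by linear programming. Lemma 3 gives a fixed point of $F$, and hence a three-colored cell.

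For (b), simulation gives $\hat v_2$ within $1/100$ of $v_2$. We also have $|a\cdot\bar x-(4v_2-2)|\le\delta$. Applying the rounding argument to $(\bar x,\bar y)$, we find that some fixed point $\lambda$ of $F$ satisfies

$$|(16\hat v_2-8)-\lambda_1|\le\tfrac{16}{100}+4\delta+\tfrac4{100}<\tfrac14.$$

Now take an instance with one three-colored cell, and choose a column of its grid. Conjugate $F$ by an increasing piecewise-linear bijection of the first coordinate that sends the middle third of this column onto $[\frac14,\frac34]$. The result is again a linear circuit. If its estimate $16\hat v_2-8$ is at least $\frac12$, the cell lies in the chosen column or to its right. Otherwise it lies in that column or to its left. Binary search leaves two columns, and likewise two rows. We check the four remaining cells. □

We do not know whether the task in (b) is PPAD-hard. Uniqueness is not expected to make PPAD problems easy, since the cryptographically hard instances of Bitansky et al. (2015) have unique solutions. If the planar problem in (b) is hard, then Theorem 2 is optimal up to the value of its constant.

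## 7 Conclusion

We showed that convergence of expected reward, the third of Bowling's four forms, is tractable in general-sum games with a fixed number of players. It is compatible with $O(\sqrt{T\log m})$ external and internal regret, and for two players the rewards need move only a constant total distance. In uncoupled play at a fixed tolerance, rewards can settle exponentially sooner than strategies.

The algorithms rely on coordination and have large polynomial costs, and we do not propose them for practical use. Two questions remain open. The first is whether constant total variation is achievable with three players. The second is whether a simple gradient rule in the style of GIGA-WoLF can make rewards converge in every game.

## References

Adsul, B., Garg, J., Mehta, R., Sohoni, M., & von Stengel, B. (2021). Fast algorithms for rank-1 bimatrix games. *Operations Research*, *69*.

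Anagnostides, I., Farina, G., Panageas, I., & Sandholm, T. (2022). Optimistic mirror descent either converges to Nash or to strong coarse correlated equilibria in bimatrix games. arXiv:2203.12074.

Basu, S., Pollack, R., & Roy, M.-F. (2006). *Algorithms in real algebraic geometry* (2nd ed.). Springer.

Bitansky, N., Paneth, O., & Rosen, A. (2015). On the cryptographic hardness of finding a Nash equilibrium. *FOCS*.

Blum, A., & Mansour, Y. (2007). From external to internal regret. *Journal of Machine Learning Research*, *8*.

Bowling, M. (2005). *Convergence and no-regret in multiagent learning* (Technical Report TR04-11). University of Alberta.

Cai, Y., Oikonomou, A., & Zheng, W. (2022). Finite-time last-iterate convergence for learning in multi-player games. *NeurIPS*.

Cesa-Bianchi, N., & Lugosi, G. (2006). *Prediction, learning, and games*. Cambridge University Press.

Chen, X., & Deng, X. (2009). On the complexity of 2D discrete fixed point problem. *Theoretical Computer Science*, *410*.

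Collins, G. E. (1975). Quantifier elimination for real closed fields by cylindrical algebraic decomposition. *Automata Theory and Formal Languages*, LNCS 33.

Conitzer, V., & Sandholm, T. (2007). AWESOME: A general multiagent learning algorithm that converges in self-play and learns a best response against stationary opponents. *Machine Learning*, *67*.

Daskalakis, C., Fishelson, M., & Golowich, N. (2021). Near-optimal no-regret learning in general games. *NeurIPS*.

Daskalakis, C., & Panageas, I. (2019). Last-iterate convergence: Zero-sum games and constrained min-max optimization. *ITCS*.

Foster, D. J., Golowich, N., & Kakade, S. M. (2023). Hardness of independent learning and sparse equilibrium computation in Markov games. *ICML*.

Germano, F., & Lugosi, G. (2007). Global Nash convergence of Foster and Young's regret testing. *Games and Economic Behavior*, *60*.

Göös, M., & Rubinstein, A. (2018). Near-optimal communication lower bounds for approximate Nash equilibria. arXiv:1805.06387.

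Hart, S., & Mansour, Y. (2010). How long to equilibrium? The communication complexity of uncoupled equilibrium procedures. *Games and Economic Behavior*, *69*.

Hart, S., & Mas-Colell, A. (2000). A simple adaptive procedure leading to correlated equilibrium. *Econometrica*, *68*.

Hirsch, M. D., Papadimitriou, C. H., & Vavasis, S. A. (1989). Exponential lower bounds for finding Brouwer fixed points. *Journal of Complexity*, *5*.

Kakade, S. M., & Foster, D. P. (2008). Deterministic calibration and Nash equilibrium. *Journal of Computer and System Sciences*, *74*.

Kannan, R., & Theobald, T. (2010). Games of fixed rank: A hierarchy of bimatrix games. *Economic Theory*, *42*.

Lipton, R. J., Markakis, E., & Mehta, A. (2003). Playing large games using simple strategies. *EC*.

Mehta, R. (2014). Constant rank bimatrix games are PPAD-hard. arXiv:1402.3350.

Papadimitriou, C. H., & Roughgarden, T. (2008). Computing correlated equilibria in multi-player games. *Journal of the ACM*, *55*.

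Rubinstein, A. (2016). Settling the complexity of computing approximate two-player Nash equilibria. arXiv:1606.04550.

Soleymani, A., & Piliouras, G. (2026). Multiplicative optimism for constant regret in games. arXiv:2609.21976.

Stoltz, G., & Lugosi, G. (2005). Internal regret in on-line portfolio selection. *Machine Learning*, *59*.

[^1]: With unboundedly many players, the question reduces to the one about strategies: for each action, add a spectator who is paid when that action is played. Note also that $u(x_t)$ is the expectation given the players' current strategies. Drawing a joint action from a correlated equilibrium with shared random bits does not in general make it constant.
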